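\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{natbib}
\usepackage{amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\bols}{\hat\beta^{ols}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title[The limits of preconditioning]{A note separating every preconditioned Lasso from best subset selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On any design, best subset selection finds a $k$-sparse signal once its energy is a large multiple of $k\log p$. This note shows that no preconditioner gives the Lasso the same guarantee, even if unlimited computation is spent on the design. Theorem 1 constructs an explicit full rank design, with $p=k^{O(1)}$, whose sparse signals are nearly orthogonal to every polynomial-size family of vectors. On this design, a signal of energy $k^{3/2}$ is selected no more often than pure noise, for every left preconditioner, every polynomial-size right preconditioner, and every tuning parameter (Theorem 2). With Gaussian covariates, every statistical query algorithm that makes polynomially many queries needs $k^{3/2}$ observations, although the covariance matrix is fixed and known (Theorem 3). Theorems 4 and 5 show that a preconditioner can reduce the cost of collinearity to the square root of the variance inflation factor, and that this exponent is optimal. Theorem 6 shows that any polynomial upper bound for all designs would imply a new lower bound for the Waring rank of the determinant. None of the results uses a complexity assumption.
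\end{abstract}

\section{Introduction}

The Lasso \citep{tib} suffers from correlated predictors, and preconditioning is the most direct remedy. One computes a transformation from the design, applies it to the regression equation, and then runs the Lasso. When $n>p$, the Puffer transformation removes the irrepresentable condition \citep{jia}. \citet{rohe} explained why: the preconditioned Lasso thresholds the ordinary least squares (OLS) estimator or, after a rescaling, its p-values. That paper ends by observing that a preconditioner would have to depend on the response in order to follow a more elaborate classical procedure, stepwise backward elimination.

This note asks how far one can go \emph{without} looking at the response. Is there, for every design, some preconditioner that makes the Lasso as good as best subset selection? \citet{kkmr23} pose a geometric form of this question, in terms of small dictionaries that correlate with every sparse signal, and describe it as wide open. The evidence that sparse regression is computationally hard does not answer it. That evidence concerns estimators with sparse output \citep{zwj14,gupte,lin}, particular families of estimators \citep{zwj17,kkmr21}, or instances whose secret is hidden in an unknown covariance matrix \citep{kkmr24,buhai}. Instances of the last kind are easy for anyone who knows the covariance.

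The answer is no, by a polynomial factor. The counterexample is a single design that hides nothing, because its Gram matrix is a Kronecker power of one $3\times3$ matrix. To our knowledge, it gives the first statistical query lower bound beyond the information-theoretic one for sparse regression with a fixed covariance matrix.

\subsection{Preliminaries}
Let $\X\in\R^{n\times p}$ have columns of unit length, and write $\Sigma=\X'\X$. The model is
\begin{equation}\label{model}
Y=\X\beta+\epsilon,\qquad \epsilon\sim N(0,I_n),
\end{equation}
where $\beta$ is $k$-sparse, meaning that it has at most $k$ nonzero entries. Call $\|\X\beta\|_2^2$ the \emph{energy} of the signal. On every design, best subset selection has prediction loss $\|\X(\hat\beta-\beta)\|_2^2=O(k\log p)$ with high probability \citep{foster,rwy}. It therefore captures almost all of any signal whose energy is much larger than $k\log p$.

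\begin{definition}\label{def:pre}
A \textbf{preconditioned estimator} is given by a matrix $F$ with $n$ columns, a matrix $R\in\R^{p\times J}$, a number $\lambda>0$, and a penalty with $\pen(0)=0$ and $\pen(t)/|t|\to1$ as $t\to0$. It returns $\hat\beta=R\hat b$, where $\hat b$ is a local minimizer of
\begin{equation}\label{objective}
\frac12\|FY-F\X Rb\|_2^2+\lambda\sum_{j=1}^J\pen(b_j).
\end{equation}
The choices of $F$, $R$, $\lambda$ and $\pen$ may depend on $\X$ and $k$ in any way, but not on $Y$.
\end{definition}

The Lasso, elastic net, SCAD and MC+ penalties are all allowed. The matrix $F$ covers the Puffer transformation and its ridge version. The matrix $R$ covers rescalings, changes of basis, and the addition of new features. The lower bounds below all rest on one geometric property.

\begin{definition}
A distribution $\Pi$ on the unit ball of a Hilbert space is \textbf{$(\rho,\delta)$-diffuse} if two independent draws satisfy $P(|\langle\mu,\tilde\mu\rangle|>\rho)\le\delta$.
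\end{definition}

\begin{lemma}\label{lem:dict}
If $\Pi$ is $(\rho,\delta)$-diffuse, then every unit vector $w$ satisfies
\[\Pi\{\mu:\langle w,\mu\rangle^2>2\rho\}\le2\sqrt{\delta/\rho}.\]
\end{lemma}

The proofs are collected in the Appendix.

\section{A design that no preconditioner can repair}

Index the $p=3^m$ predictors by strings $z\in\{-1,0,4\}^m$, and give them the correlations
\begin{equation}\label{design}
\Sigma_{z,\tilde z}=\exp\left(-h\|z-\tilde z\|_2^2\right).
\end{equation}
This is the $m$th Kronecker power of a positive definite $3\times3$ matrix. So $\Sigma$ has full rank, and for fixed $h$ its condition number is polynomial in $p$.

\begin{theorem}\label{thm:main}
There are constants $h,c>0$ and an integer $s$ with the following property. Let $d$ be large, $m=5sd$ and $k=6^d$, and let $\X$ be any design with Gram matrix \eqref{design}. Then there is a distribution on unit vectors $\X\beta$, with $\beta$ $k$-sparse, that is $(\rho,\delta)$-diffuse for
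\[\rho=k^{-1.503},\qquad \delta=p^{-c\log\log p}.\]
\end{theorem}

The supports are simple to describe. Split the $m$ positions at random into $5d$ groups of size $s$, and bundle the groups in fives. A string is in the support if it is constant on each group and if each bundle shows either $(0,0,0,0,0)$ or a permutation of $(4,-1,-1,-1,-1)$.

Two effects combine in the proof. First, on each bundle the coefficients form a second difference. It uses six columns, yet its squared correlation with any point of the Gaussian kernel family is at most about $1/(2e^2)$, which is much less than $1/6$. The exponent in Theorem \ref{thm:main} is $\log_6(2e^2)$, rounded down. Second, a column carries only $O(m)$ bits, while the partition carries order $m\log m$ bits. A polynomial-size family of vectors therefore cannot adapt to the partition.

Following \citet{kkmr23}, call a set of unit vectors a \emph{$(k,\alpha)$-dictionary} if every nonzero $\X\beta$ with $k$-sparse $\beta$ has correlation at least $\alpha$, in absolute value, with one of its members. On a well-conditioned design, the $p$ columns form a dictionary with $\alpha$ of order $k^{-1/2}$. On any design, listing all supports gives $\alpha=k^{-1/2}$. Lemma \ref{lem:dict} shows that for the design \eqref{design},
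\[\text{every $(k,k^{-3/4})$-dictionary has at least $p^{\Omega(\log\log p)}$ members.}\]

The next theorem turns this into a statement about estimators. Let $P_{\tau\mu}$ denote the law of $Y=\tau\mu+\epsilon$, and let $P_0$ be the law of pure noise.

\begin{theorem}\label{thm:blind}
Let $\Pi$ be a $(\rho,\delta)$-diffuse distribution on unit vectors in $\R^n$, and fix $F$ and $R$. Let $E_\lambda$ be the event that $b=0$ is a local minimizer of \eqref{objective}. For all $\mu$ outside a set of $\Pi$-probability $2J\sqrt{\delta/\rho}$, and for all $\tau,\lambda>0$,
\[\left|P_{\tau\mu}(E_\lambda)-P_0(E_\lambda)\right|\le\tau\sqrt{2\rho}\left(\sqrt{2\log(2J)}+2\right).\]
\end{theorem}

Apply this to Theorem \ref{thm:main}, with $\tau^2=k^{3/2}$ and with $J$ bounded by any fixed power of $p$. Both the exceptional probability and the right side tend to zero. So the point at which the first variable enters the Lasso path has asymptotically the same distribution under the signal as under pure noise.

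In particular, suppose that a preconditioned Lasso returns the empty model with probability at least $1/2$ when $\beta=0$. Then for some $k$-sparse $\beta$ it has expected loss at least
\[\left(\tfrac12-o(1)\right)k^{3/2}.\]
On the same design, best subset selection has loss $O(k\log k)$.

\subsection{Generalizing to other methods}
The obstruction is not specific to penalized least squares. Consider independent observations $(x,y)$ with
\begin{equation}\label{random}
x=\X'g,\qquad y=\mu'g+\epsilon,\qquad g\sim N(0,I_n),\quad \epsilon\sim N(0,1),
\end{equation}
where $g$ and $\epsilon$ are independent. When $\mu=\X\beta$, this is the usual model with $x\sim N(0,\Sigma)$ and $y=x'\beta+\epsilon$. The excess risk of $\hat\beta$ is then $\|\X\hat\beta-\mu\|_2^2$.

A \emph{statistical query algorithm with sample size $N$} \citep{feldman} adaptively chooses functions $\psi(x,y)$ with values in $[0,1]$. For each one it receives a number within
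\[\max\left\{1/N,\ \sqrt{v(1-v)/N}\right\}\]
of $v=E\psi$, which is the accuracy of an average of $N$ observations. The algorithm knows $\X$, may be randomized, and may compute without limit between queries.

\begin{theorem}\label{thm:sq}
Let $\Pi$ be a $(\rho,\delta)$-diffuse distribution on unit vectors in $\R^n$, let $\mu\sim\Pi$, and let $N\le1/(4\rho)$. Suppose that an algorithm makes at most $Q$ queries to the model \eqref{random} and returns $\hat\mu\in\R^n$. There is a valid way to answer the queries under which
\[P\left(\|\hat\mu-\mu\|_2^2<1-2\rho\right)\le2(Q+1)\sqrt{\delta/\rho}.\]
\end{theorem}

The estimate $\hat\mu=0$ has excess risk one. So for the covariance \eqref{design} and $N=k^{3/2}$, any fixed improvement on the zero estimate takes $p^{\Omega(\log\log p)}$ queries. The output may be dense, and it may be based on any preprocessing of $\Sigma$.

\section{Relating to variance inflation factors}

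Preconditioning does help, and this section measures by how much. Suppose that $\X$ has full column rank. The variance inflation factor of predictor $j$ is $V_j=(\Sigma^{-1})_{jj}\ge1$. Define
\[H=\mathrm{diag}\left(V_j^{-1/2}\right),\qquad F=\left(I+\X\Sigma^{-1}H\Sigma^{-1}\X'\right)^{1/2}.\]
This preconditioner satisfies
\begin{equation}\label{scores}
(F\X)'F\X=\Sigma+H,\qquad (F\X)'FY=\X'Y+H\bols.
\end{equation}
The vector $\X'Y$ holds the marginal statistics that start forward selection. The vector $H\bols$ holds the OLS test statistics that start backward elimination and that appear in Theorem 2 of \citet{rohe}. The preconditioner adds the two. Equivalently, it adds a ridge penalty centered at $\bols$, a device related to the estimator of \citet{liu}.

\begin{theorem}\label{thm:upper}
Let $\hat\beta$ minimize $\frac12\|FY-F\X b\|_2^2+\lambda\|b\|_1$, with $\lambda^2=8\log(2p/\alpha)$. Under the model \eqref{model}, with probability at least $1-\alpha$,
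\[\|\X(\hat\beta-\beta)\|_2^2\le\lambda^2\sum_{j:\beta_j\ne0}\sqrt{V_j}.\]
\end{theorem}

If all eigenvalues of $\Sigma$ are at least $1/V$, then $V_j\le V$ and the loss is $O(k\sqrt V\log p)$. The standard bound for the Lasso without preconditioning is $O(kV\log p)$.

The proof needs only a vector within $\lambda$ of $(\Sigma+H)\beta$ in each coordinate. In the model \eqref{random} with $\mu=\X\beta$ and $\|\mu\|_2\le1$, that vector is the mean of $(I+H\Sigma^{-1})xy$. Each coordinate is a product of two Gaussian variables of variance at most four. After truncation at a multiple of $\log N$, one query per coordinate gives $\lambda=O(\log N/\sqrt N)$. So $p$ queries achieve a small constant excess risk with $N$ of order $k\sqrt V$, up to logarithmic factors.

The next theorem shows that the square root is optimal. It also shows that the gain over the Lasso depends on the sparse model being correct.

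\begin{theorem}\label{thm:sharp}
Fix $\eta\in(0,1/2)$. Each of the following holds with suitable constants $a,c>0$, for all large $k=2^d$, with $V=2k^a$ and $\delta=p^{-c\log\log p}$. In each case the design has $p=k^{O(1)}$ columns of unit length, and the eigenvalues of $\X'\X$ are at least $1/V$.
\begin{enumerate}
\item There is a design and a $(k^{-1}V^{-1/2+\eta},\delta)$-diffuse distribution on unit vectors $\X\beta$ with $\beta$ $k$-sparse.
\item There is a design and a $(k^{-1}V^{-1+\eta},\delta)$-diffuse distribution on unit vectors that lie within distance $o(1)$ of vectors $\X\beta$ with $\beta$ $k$-sparse.
\end{enumerate}
\end{theorem}

Combine part (1) with Theorems \ref{thm:blind} and \ref{thm:sq}. In the sense of those theorems, no preconditioner and no efficient statistical query algorithm can replace $\sqrt V$ by a smaller power of $V$.

For part (2), recall that the ordinary Lasso has loss at most $\|\X\beta-EY\|_2^2+O(kV\log p)$, for any mean $EY$ and any $k$-sparse $\beta$ \citep{klt}. So it captures a nearly sparse signal once the energy is much larger than $kV\log p$. Part (2) shows that no preconditioner lowers this exponent of $V$.

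\section{Relating to the determinant}

Theorem \ref{thm:main} leaves open whether some larger power of $k$ suffices on every design. The construction shows that a positive answer would be hard to prove. The \emph{Waring rank} of a homogeneous polynomial of degree $D$ is the least number of $D$th powers of complex linear forms that sum to it.

\begin{theorem}\label{thm:det}
Suppose that there are constants $A$ and $C$ such that every design with $p\ge3$ has, for every $k$, a $(k,\alpha)$-dictionary with $\alpha^2=(k\log p)^{-A}$ and at most $p^C$ members. Then for every $D\ge2$, the Waring rank of the $D\times D$ determinant is at least $D^{D/A}/(D+1)^2$.
\end{theorem}

The lower bounds that we know for this rank are below $4^D$; see \citet{derksen}. In the other direction, the proof shows that a Waring decomposition of the determinant with $D^{o(D)}$ terms would replace $1.503$ in Theorem \ref{thm:main} by any constant, for a suitable design.

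\section{Discussion}

Earlier work compared particular preconditioners \citep{wauthier,jia} and identified the classical procedures that they imitate \citep{rohe}. The theorems above bound all preconditioners at once. Every estimator in Definition \ref{def:pre} decides whether to leave the empty model by inspecting a fixed list of linear statistics of $Y$. On the design \eqref{design}, no list of polynomial length contains the right statistic.

The closest lower bounds are of two kinds. \citet{kkmr21} give designs on which basis pursuit fails after any right preconditioning. Their gap is larger, but their result concerns that one family of programs and does not cover left preconditioners. \citet{kkmr24} and \citet{buhai} give evidence that $k^2$ observations are needed when $\Sigma$ is unknown. Our exponent is smaller than theirs, but it holds when $\Sigma$ is fixed and can be preprocessed without limit.

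Several ingredients come from elsewhere. Hiding a low-dimensional function in a random subspace is the method of \citet{dks}, and \citet{goel} use signed sums over a cube to prove lower bounds for neural networks. The passage from small pairwise correlations to Theorem \ref{thm:sq} is the standard argument of \citet{feldman}. The norm in the Appendix is that of \citet{bargmann}. A gap between the number of terms in a difference and its correlation with any one member of the family is familiar from the W state in quantum information \citep{wei}. What is new is the use of this gap to obtain signals that are sparse in a small fixed design and yet avoid every small dictionary.

We do not claim that $1.503$ is the best exponent. We do not know whether every design has a polynomial-size dictionary with $\alpha=k^{-O(1)}$. Theorem \ref{thm:sharp} uses designs in which $V$ is a small power of $k$, so better bounds may exist when $V$ is very large. Finally, Theorems \ref{thm:blind} and \ref{thm:sq} concern broad classes of procedures, but not all polynomial-time algorithms.

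\appendix
\section{}

\textbf{Proof for Lemma \ref{lem:dict}}
\begin{proof}
Let $G=\{\mu:\langle w,\mu\rangle>\sqrt{2\rho}\}$ and suppose that $\Pi(G)>0$. Then
\[2\rho\le\|E(\mu\mid G)\|^2=E\left(\langle\mu,\tilde\mu\rangle\mid\mu\in G,\ \tilde\mu\in G\right)\le\rho+\delta/\Pi(G)^2.\]
So $\Pi(G)\le\sqrt{\delta/\rho}$. The same argument applies to $-w$.
\end{proof}

\textbf{The proof for Theorem \ref{thm:main}} uses some notation and a general lemma. Let $Z$ be a complex vector whose real and imaginary parts have independent $N(0,1/2)$ entries. For real vectors $a,b$ and for $0\le t<1$,
\begin{equation}\label{gauss}
E\exp(a'Z+b'\bar Z)=e^{a'b},\qquad Ee^{t|Z_1|^2}=\frac1{1-t}.
\end{equation}
For an entire function $f(w)=\sum_\iota f_\iota w^\iota$ on $\C^\ell$, written with multi-indices $\iota$, define
\[\|f\|^2=E|f(Z)|^2=\sum_\iota\iota!\,|f_\iota|^2,\qquad M(f)=\sup_w|f(w)|e^{-\|w\|_2^2/2},\qquad\phi(f)=\frac{M(f)^2}{\|f\|^2}.\]
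The Cauchy--Schwarz inequality gives $M(f)\le\|f\|$, and $M$ satisfies the triangle inequality. So $\phi$ is continuous in $\|\cdot\|$ away from zero. It is also unchanged when $f$ is multiplied by a nonzero constant. For real $u$, the degree $j$ term of $e^{u'w}$ has squared norm $\|u\|_2^{2j}/j!$, and terms of different degrees are orthogonal. So Taylor expansions of $e^{tu'w}$ in $t$ are valid in this norm.

A \emph{seed} is a function
\[f(w)=\sum_{u\in U}c_ue^{u'w},\]
where $U\subset\R^\ell$ has $q\ge2$ points and the $c_u$ are real and nonzero. Let $\A$ be the finite set of values taken by the coordinates of points in $U$. For $0<\theta\le1$, put
\[\nu(\theta)=\sum_{u,v\in U}c_uc_ve^{\theta u'v}=E|f(\sqrt\theta Z)|^2>0.\]

\begin{lemma}\label{lem:seed}
Fix a seed $f$, a number $\theta\in(0,1)$ and an integer $s\ge1$, and define
\[\varrho=\frac{M(f)^2}{\nu(\theta)}\exp\left(\frac{\ell\sqrt{2/s}}{1-\theta}\right).\]
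For $d\ge1$, let $L=\ell d$, $m=sL$ and $p=|\A|^m$. Let $K$ be the $p\times p$ correlation matrix
\[K_{z,\tilde z}=\exp\left(-\frac{\theta\|z-\tilde z\|_2^2}{2s}\right),\qquad z,\tilde z\in\A^m.\]
There is a random $\beta\in\R^p$ with $\beta'K\beta=1$ whose nonzero entries are the $q^d$ numbers
\[\nu(\theta)^{-d/2}\prod_{i=1}^dc_{u_i}e^{\theta\|u_i\|_2^2/2},\qquad u_1,\dots,u_d\in U.\]
If $\tilde\beta$ is an independent copy, then with probability at least $1-(es^3)^L/L!$,
\begin{enumerate}
\item $|\beta'K\tilde\beta|\le\varrho^d$, and
\item the supports of $\beta$ and $\tilde\beta$ share at most $|\A|^{2L/s}$ indices.
\end{enumerate}
\end{lemma}

Two remarks apply whenever the lemma is used. First, $\varrho$ can be made arbitrarily close to $\phi(f)$ by taking $\theta$ near one and then $s$ large. Second, once $f$ and $s$ are fixed, $L$ is a constant multiple of $\log p$. So $(es^3)^L/L!\le p^{-c\log\log p}$ for some $c>0$ and all large $d$. The lemma is proved after the theorem.

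\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\ell=5$ and $v_i=5e_i-\mathbf 1\in\R^5$ for $i=1,\dots,5$. Then $\sum_iv_i=0$ and $\sum_iv_iv_i'=25P$, where $P=I-\mathbf 1\mathbf 1'/5$ is a projection of rank four. For $t>0$, the seed
\[f_t(w)=\sum_{i=1}^5e^{tv_i'w}-5\]
has $q=6$ points and $\A=\{-t,0,4t\}$. As $t\to0$,
\[\frac{2}{25t^2}f_t\longrightarrow f_0(w)=w'Pw\]
in norm. After a real rotation, $f_0=w_1^2+\dots+w_4^2$. Hence $\|f_0\|^2=8$ and $M(f_0)^2=\max_{r\ge0}r^2e^{-r}=4e^{-2}$, so
\[\phi(f_t)\longrightarrow\frac1{2e^2}.\]
Now $\log(2e^2)>2.6931$ and $1.503\log6<2.6931$. We can therefore fix $t$, then $\theta$, then $s$, so that $\varrho\le6^{-1.503}$. The matrix $K$ in Lemma \ref{lem:seed} is \eqref{design} with $h=\theta t^2/(2s)$. Since $(\X\beta)'(\X\tilde\beta)=\beta'K\tilde\beta$, the law of $\X\beta$ has the required properties.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:seed}]
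For $u=(u_1,\dots,u_d)\in U^d\subset\R^L$, write $c_u=\prod_ic_{u_i}$. From now on, $u(a)$ denotes the $a$th of its $L$ coordinates. Define
\[f^{\otimes d}(w)=\sum_{u\in U^d}c_ue^{u'w},\qquad w\in\C^L.\]
This is a product of $d$ copies of $f$ in disjoint sets of variables, so $M(f^{\otimes d})=M(f)^d$.

Choose $\pi:\{1,\dots,m\}\to\{1,\dots,L\}$ uniformly among the maps that take each value exactly $s$ times. For $u\in U^d$, let $z(u)\in\A^m$ have $i$th entry $u(\pi(i))$. These $q^d$ strings are distinct, and $\|z(u)\|_2^2=s\|u\|_2^2$. Set
\[\beta_{z(u)}=\nu(\theta)^{-d/2}c_ue^{\theta\|u\|_2^2/2},\]
and set all other entries of $\beta$ to zero.

Let $\tilde\pi$ be the map that defines $\tilde\beta$. Let $n_{ab}$ count the $i$ with $\pi(i)=a$ and $\tilde\pi(i)=b$, and put $B=(n_{ab}/s)$. This matrix is doubly stochastic, and $z(u)'\tilde z(v)=s\,u'Bv$. Therefore
\begin{equation}\label{overlap}
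\beta'K\tilde\beta=\nu(\theta)^{-d}\sum_{u,v\in U^d}c_uc_v\exp(\theta u'Bv).
\end{equation}
If $\tilde\pi=\pi$, then $B=I$ and \eqref{overlap} gives $\beta'K\beta=1$.

\emph{A bound in terms of $B$.} Take the SVD $B=O_1DO_2'$. The singular values $D_{jj}$ lie in $[0,1]$ because $B$ is doubly stochastic. Put $W=(\theta D)^{1/2}Z$. By \eqref{gauss}, the sum in \eqref{overlap} equals
\[E\left[f^{\otimes d}(O_1W)\,\overline{f^{\otimes d}(O_2W)}\right].\]
Each factor has modulus at most $M(f)^de^{\|W\|_2^2/2}$. Using \eqref{gauss} again, the sum has absolute value at most
\[M(f)^{2d}\prod_j\frac1{1-\theta D_{jj}}\le M(f)^{2d}\exp\left(\frac{\sum_jD_{jj}}{1-\theta}\right)\le M(f)^{2d}\exp\left(\frac{\sqrt L\,\|B\|_F}{1-\theta}\right).\]
So conclusion (1) holds whenever
\begin{equation}\label{frob}
\|B\|_F^2\le2L/s.
\end{equation}

\emph{The supports.} Form the bipartite graph that joins $a$ to $b$ when $n_{ab}>0$. The block of $B$ on each connected component is doubly stochastic, so it contributes at least one to $\|B\|_F^2$. Under \eqref{frob} there are thus at most $2L/s$ components. A string in both supports is constant on the fibers of $\pi$ and on those of $\tilde\pi$. It is therefore determined by one element of $\A$ for each component. This gives conclusion (2).

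\emph{The probability of \eqref{frob}.} Call $i$ a \emph{repeat} if some $j<i$ has $\pi(j)=\pi(i)$ and $\tilde\pi(j)=\tilde\pi(i)$. The number of repeats is $T=\sum_{a,b}(n_{ab}-1)^+$. Since $n_{ab}\le s$,
\[s^2\|B\|_F^2=\sum_{a,b}n_{ab}^2\le m+sT.\]
So \eqref{frob} holds if $T\le L$.

Fix $\pi$ and reveal $\tilde\pi(1),\tilde\pi(2),\dots$ in order. Given the past, fewer than $s$ values of $\tilde\pi(i)$ make $i$ a repeat. Each of these has conditional probability at most $s/(m-i+1)$. The numbers $m-i+1$ are distinct positive integers, so any $L$ specified indices are all repeats with probability at most $s^{2L}/L!$. Hence
\[P(T\ge L)\le\binom mL\frac{s^{2L}}{L!}\le\frac{(es^3)^L}{L!}.\qedhere\]
\end{proof}

\textbf{Proof for Theorem \ref{thm:blind}}
\begin{proof}
Let $a_1,\dots,a_J$ be the columns of $F'F\X R$. Near $b=0$, the objective \eqref{objective} minus its value at zero is
\[-\sum_jb_ja_j'Y+\lambda\|b\|_1+o(\|b\|_1).\]
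So $E_\lambda$ occurs if $\max_j|a_j'Y|<\lambda$, and it fails if $\max_j|a_j'Y|>\lambda$. Equality has probability zero. Discard any $a_j$ that vanish; if none remain, there is nothing to prove. Put $w_j=a_j/\|a_j\|_2$ and $\lambda_j=\lambda/\|a_j\|_2$.

By Lemma \ref{lem:dict}, outside a set of $\Pi$-probability $2J\sqrt{\delta/\rho}$ we have $|w_j'\mu|\le\sqrt{2\rho}$ for all $j$. For such $\mu$, and with $t=\tau\sqrt{2\rho}$,
\[P\left(|w_j'\epsilon|\le\lambda_j-t\ \ \forall j\right)\le P_{\tau\mu}(E_\lambda)\le P\left(|w_j'\epsilon|\le\lambda_j+t\ \ \forall j\right).\]
Nazarov's inequality \citep[Theorem 1]{cck} states that a centered Gaussian vector $G\in\R^r$ with unit variances satisfies
\[P(G_j\le y_j+t\ \ \forall j)-P(G_j\le y_j\ \ \forall j)\le t\left(\sqrt{2\log r}+2\right)\]
for all $y\in\R^r$ and $t>0$. Apply it to the at most $2J$ variables $\pm w_j'\epsilon$. Each side of the previous display is then within $t(\sqrt{2\log(2J)}+2)$ of $P_0(E_\lambda)$.
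\end{proof}

\textbf{Proof for Theorem \ref{thm:sq}}
\begin{proof}
We allow the queries to depend on $(g,y)$, which only helps the algorithm. Under the reference law, let $g\sim N(0,I_n)$ and $y\sim N(0,2)$ be independent. Under \eqref{random}, the standard normal variables $\mu'g$ and $y/\sqrt2$ have correlation $2^{-1/2}$, and they are independent of the rest of $g$. By Mehler's formula, the likelihood ratio is
\[\Lambda_\mu=\sum_{j\ge0}2^{-j/2}h_j(\mu'g)\,h_j(y/\sqrt2),\]
where the $h_j$ are the orthonormal Hermite polynomials. In $L^2$ of the reference law,
\[\left|\langle\Lambda_\mu-1,\Lambda_{\tilde\mu}-1\rangle\right|=\Big|\sum_{j\ge1}(\mu'\tilde\mu/2)^j\Big|\le|\mu'\tilde\mu|.\]
So $\Lambda_\mu-1$ lies in the unit ball, and its law is $(\rho,\delta)$-diffuse.

Fix a query $\psi$. Let $v_0$ be its reference mean, let $v$ be its mean under $\mu$, and put $\Delta=|v-v_0|$. If $v_0$ is not a valid answer, then $\Delta>1/N$ and $N\Delta^2>v(1-v)$. The reference variance of $\psi$ is then positive, and it satisfies
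\[\mathrm{var}(\psi)\le v_0(1-v_0)\le v(1-v)+\Delta<2N\Delta^2.\]
The unit vector $w=(\psi-v_0)/\sqrt{\mathrm{var}(\psi)}$ therefore has
\[\langle w,\Lambda_\mu-1\rangle^2=\Delta^2/\mathrm{var}(\psi)>1/(2N)\ge2\rho.\]
By Lemma \ref{lem:dict}, this has $\Pi$-probability at most $2\sqrt{\delta/\rho}$.

Answer each query with $v_0$ when that is valid, and with $v$ otherwise. Condition on the internal randomness of the algorithm. The reference answers lead to a fixed list of queries and a fixed output $\hat\mu_0$. The actual run follows this list except with probability $2Q\sqrt{\delta/\rho}$. Finally, let $w$ be a unit vector whose span contains $\hat\mu_0$. Then $\|\hat\mu_0-\mu\|_2^2\ge1-(w'\mu)^2$, and one more application of Lemma \ref{lem:dict} completes the proof.
\end{proof}

\textbf{Proof for Theorem \ref{thm:upper}}
\begin{proof}
Define $\xi=(F\X)'FY-(\Sigma+H)\beta$. By \eqref{scores}, $\xi=(I+H\Sigma^{-1})\X'\epsilon$. Its $j$th entry is centered Gaussian with variance
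\[1+2H_{jj}+H_{jj}^2V_j\le4.\]
So $\|\xi\|_\infty\le\lambda$ with probability at least $1-2pe^{-\lambda^2/8}=1-\alpha$.

Put $\Delta=\hat\beta-\beta$. The optimality condition is $(\Sigma+H)\Delta=\xi-\lambda z$, where $z$ is a subgradient of $\|\cdot\|_1$ at $\hat\beta$. Multiplying by $\Delta'$ gives
\[\|\X\Delta\|_2^2=\sum_j\left[\Delta_j(\xi_j-\lambda z_j)-H_{jj}\Delta_j^2\right].\]
If $\beta_j=0$, then $\Delta_jz_j=|\Delta_j|$, so the $j$th term is at most zero. Otherwise, the term is at most
\[2\lambda|\Delta_j|-H_{jj}\Delta_j^2\le\lambda^2/H_{jj}=\lambda^2\sqrt{V_j}.\qedhere\]
\end{proof}

\textbf{Proof for Theorem \ref{thm:sharp}}
\begin{proof}
Use the seed $f(w)=\sinh(tw)$, with $t$ large. It has $\ell=1$, $U=\A=\{\pm t\}$, coefficients $\pm1/2$, and $\nu(\theta)=\sinh(\theta t^2)$. Put $x=e^{-2t^2}$. If $|w|=t+r$, then
\begin{align*}
|f(w)|^2e^{-|w|^2}&\le\sinh^2(t|w|)\,e^{-|w|^2}=\frac{e^{t^2}}4e^{-r^2}\left(1-xe^{-2tr}\right)^2\\
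&\le\frac{e^{t^2}}4\exp\left(-r^2-2x+4txr\right)\le\frac{e^{t^2}}4\exp\left(-2x+4t^2x^2\right).
\end{align*}
The second line uses $(1-y)^2\le e^{-2y}$ on $[0,1]$ and $e^{-2tr}\ge1-2tr$. Since $\|f\|^2=e^{t^2}(1-x)/2$ and $t^2x\to0$,
\[\log(2\phi(f))\le-2x+4t^2x^2-\log(1-x)=-x(1-o(1))\qquad\text{as }t\to\infty.\]
Set $\zeta=\eta/2$, and fix $t$ so large that $2\phi(f)<(1-x)^{1-\zeta}$. Let $\omega=(1-e^{-2\theta t^2})^{-1}>1$, which tends to $(1-x)^{-1}$ as $\theta\to1$. Fix $\theta$ near one and then $s$ large, so that
\[2\varrho\le\omega^{-1+\zeta}\qquad\text{and}\qquad2^{2/s}\le\omega^\zeta.\]

Apply Lemma \ref{lem:seed}, with $k=2^d$, and write $\Omega=\omega^d$. This is a fixed positive power of $k$. Each nonzero entry of $\beta$ has square $(\omega/2)^d=\Omega/k$, so $\|\beta\|_2^2=\Omega$. With probability at least $1-\delta$, the two conclusions of the lemma give
\begin{equation}\label{two}
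|\beta'K\tilde\beta|\le\Omega^{-1+\zeta}/k,\qquad|\beta'\tilde\beta|\le\Omega^{1+\zeta}/k.
\end{equation}
For $\gamma\in(0,1]$, define
\[\X=\frac1{\sqrt{1+\gamma}}\begin{pmatrix}K^{1/2}\\ \sqrt\gamma\,I\end{pmatrix},\qquad V=2/\gamma.\]
The columns of $\X$ have unit length, and the eigenvalues of $\X'\X$ are at least $\gamma/(1+\gamma)\ge1/V$.

For part (1), take $\gamma=\Omega^{-2}$ and $\mu=\X\beta/\|\X\beta\|_2$. Under \eqref{two},
\[|\mu'\tilde\mu|=\frac{|\beta'K\tilde\beta+\gamma\beta'\tilde\beta|}{1+\gamma\Omega}\le\frac{2\Omega^{-1+\zeta}}k.\]
Since $V=2\Omega^2$ and $\zeta<2\eta$, this is at most $k^{-1}V^{-1/2+\eta}$ for large $d$.

For part (2), take $\gamma=\Omega^{-1-\zeta}$, and let $\mu$ be $K^{1/2}\beta$ followed by $p$ zeros. This is a unit vector, and
\[\left\|\mu-\X\sqrt{1+\gamma}\,\beta\right\|_2^2=\gamma\Omega=\Omega^{-\zeta}\to0.\]
Under \eqref{two}, $|\mu'\tilde\mu|\le\Omega^{-1+\zeta}/k$. Since $V=2\Omega^{1+\zeta}$ and $(1+\zeta)(1-\eta)<1-\zeta$, this is at most $k^{-1}V^{-1+\eta}$ for large $d$.
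\end{proof}

\textbf{Proof for Theorem \ref{thm:det}}
\begin{proof}
View $\det$ as a polynomial in $\ell=D^2$ variables, and let $r$ be its Waring rank. Take real parts in a decomposition with $r$ terms. Each term becomes a real form of degree $D$ in two real linear forms, and such a form is a real combination of $D+1$ powers of real linear forms. So
\[\det(w)=\sum_ia_i(v_i'w)^D,\]
with real $a_i$ and $v_i$ and at most $(D+1)r$ terms. Define
\[f_t(w)=\sum_ia_i\left(e^{tv_i'w}-1\right)^D.\]
Then $t^{-D}f_t\to\det$ in norm as $t\to0$. For small $t$, expanding the powers shows that $f_t$ is a seed with $q\le(D+1)^2r$ points.

The determinant has $D!$ multilinear monomials with coefficients $\pm1$, so $\|\det\|^2=D!$. In terms of the singular values $\sigma_j$ of the matrix $w$,
\[|\det w|^2e^{-\|w\|_F^2}=\prod_j\sigma_j^2e^{-\sigma_j^2}\le e^{-D}.\]
Hence $\phi(\det)\le e^{-D}/D!<D^{-D}$. Fix $t$, $\theta$ and $s$ so that $\varrho\le D^{-D}$, and apply Lemma \ref{lem:seed} with $k=q^d$.

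By Lemma \ref{lem:dict}, for large $d$, some signal has squared correlation at most $2D^{-Dd}$ with each of any $p^C$ given unit vectors. The hypothesis therefore forces
\[(q^d\log p)^{-A}\le2D^{-Dd}.\]
Since $\log p=O(d)$, taking $d$th roots and letting $d\to\infty$ gives $q^A\ge D^D$.
\end{proof}

\end{document}
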